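\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Sampling of Many Wiener Processes over a Shared Queue: The Optimal Estimation Error to Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the real-time estimation of $N$ independent Wiener processes whose samples share one first-in, first-out queue with i.i.d.\ service times $Y$. The estimator holds the last delivered sample of each process. A causal sampler decides when to sample and which process to sample. Assuming that $\EE[\exp(Y^\alpha)]<\infty$ for some $\alpha>0$, we prove that the minimum mean square error per process is
\[
\frac{\EE[Y]}{6}N+\frac{\EE[Y^2]}{3\pi\EE[Y]}\ln N+O\big((\ln N)^{2/3}\big).
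\]
Both terms are attained by sampling the process with the largest error whenever the server becomes idle. The logarithmic term is the cost of contention among signal-aware sources, and it is present even for constant service times. If each source must act on its own signal alone, without feedback, the second-order term grows to $\Theta(\sqrt N)$. The proof also establishes, for the squared radius, a logarithmic fluctuation law that was predicted in statistical physics for Brownian particles whose farthest member is repeatedly reset.
\end{abstract}

\section{Introduction}

A monitor in a factory, a vehicle, or a sensor network usually follows many signals through one link. It can allocate the link according to the age of information \cite{Kaul}, which records how old each estimate is. It can do better by using the signals themselves, because some of them will have moved far since they were last sampled and others will not.

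Sun, Polyanskiy, and Uysal \cite{SPU} solved this problem for one Wiener process and one queue. The optimal sampler waits until the server is idle and the error has reached a threshold. At a low sampling rate $f$, its mean square error (MSE) is about $1/(6f)$, against $1/(2f)$ for the best sampler that ignores the signal.

Now let $N$ Wiener processes share the queue. Each can be sampled at rate $1/(N\EE[Y])$, so the single-source result suggests an MSE of $N\EE[Y]/6$. That value requires every sample to be taken at one fixed error level. It also requires the server to be always busy, with almost no backlog. The two requirements conflict, because the signals reach a fixed level at random times. The conflict is invisible when the server is replaced by a constraint on the average rate, and it does not arise for age-based sampling, where the sources can take turns. We determine what it costs. The contributions are as follows.

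\begin{itemize}
\item We find the first two terms of the optimal MSE, with exact constants (Theorem~\ref{thm:main}). The estimator is the sample-and-hold estimator of \cite{SPU}, and the service time is assumed to have a stretched exponential moment. The converse covers every causal policy, including those that idle the server or build a queue, and needs only $\EE[Y^4]<\infty$.

\item We prove that zero-wait maximum-error-first (MEF) sampling attains both terms. Zero-wait sampling is strictly suboptimal for one source \cite[Theorem 3]{SPU}. For many sources, no use of waiting or queueing improves on MEF by more than $O((\ln N)^{2/3})$.

\item Under the same assumptions, the best uncoordinated policy exceeds $N\EE[Y]/6$ by $\Theta(\sqrt N)$ (Theorem~\ref{thm:unc}). Coordination is therefore unnecessary to first order, and it reduces the second-order term from $\sqrt N$ to $\ln N$.

\item Under MEF, the squared error at which samples are taken has relative variance of order $(\ln N)/N$, and we find the constant (Corollary~\ref{cor}).
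\end{itemize}

Section~\ref{sec:rel} reviews earlier work, Section~\ref{sec:model} gives the model, and Section~\ref{sec:res} states the results. Theorem~\ref{thm:main} is proven in Section~\ref{sec:proof}. The supporting estimates and the proof of Theorem~\ref{thm:unc} are in the appendices.

\section{Related Work}\label{sec:rel}

The factor of three between threshold and periodic sampling of a Wiener process was found in \cite{AB}. Optimal samplers without delay were derived in \cite{Rabi,Nar}. The queue was introduced in \cite{SPU}, and later single-source work includes unreliable channels \cite{Pan} and estimators that use silence \cite{Luo}. We take from \cite{SPU} the idea of expressing the MSE through the fourth moment of the sampled increments.

For several sources and one server, the age-optimal scheduler and sampler were found in \cite{Bedewy}. Age-based scheduling of correlated Wiener sources was studied in \cite{RTM}. Among signal-aware rules, MEF is the try-once-discard protocol of \cite{Walsh}, and access protocols for integrator plants were compared in \cite{Cervin}. Relaxing the shared channel to a rate constraint leads to first-order asymptotic optimality in \cite{Molin} and to a Whittle index policy in \cite{Ornee}. A first-order constant $e/6$ was obtained for random walks on a collision channel in \cite{Chen}, and learned policies were studied in \cite{ChenGNN}. In view of these results, our first term is the expected one. To our knowledge, neither the order nor the constant of the second term has been established before.

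Under MEF the errors form a system of Brownian particles in which the farthest particle is repeatedly returned to the origin. Hydrodynamic limits of such selection models are free boundary problems \cite{Carinci,Bees}. We borrow from that literature the use of the cumulative particle count and of comparison with barriers. Using linearized fluctuating hydrodynamics and simulation, Siboni, Sasorov, and Meerson \cite{Siboni} predicted a $(\ln N)/N$ law for the variance of the radius of a related branching system. Vilk, Assaf, and Meerson \cite{Vilk} did so for the present system with Poisson reset times. The logarithm, and its explanation by $1/f$ noise, are due to them. Here we justify the linearization for general service times and show that no policy can avoid the resulting loss.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Queue and Estimator}

Let $W^1,\dots,W^N$ be independent standard Wiener processes. Sample $n$ is taken from source $k_n$ at time $S_n$, where $0\le S_1\le S_2\le\cdots$ and $S_n\to\infty$. It joins a first-in, first-out queue and is delivered at time
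\[
D_n=\max(S_n,D_{n-1})+Y_n,\qquad D_0=0.
\]
The service times $Y_n$ are i.i.d.\ copies of a positive random variable $Y$, independent of the signals. The law of $Y$ does not depend on $N$.

As in \cite{SPU}, the estimate $\hat W^k_t$ is the last sample of source $k$ delivered by time $t$, or $0$ if there is none. The estimator makes no inference from timing or silence.

\subsection{Sampling Policies}

A policy is \emph{causal} if each $S_n$ is a stopping time of the history of all signals, all deliveries, and an independent random seed, and $k_n$ is determined by the history at $S_n$. Let $\Pi$ be the set of causal policies. We single out the following.

\begin{itemize}
\item[1.] \emph{MEF sampling:} At time $0$ and at each delivery, sample a source that maximizes $|W^k_t-\hat W^k_t|$.
\item[2.] \emph{Uncoordinated sampling:} The sampling times of source $k$ depend only on $W^k$ and on a private random seed, with the seeds independent. Simultaneous samples join the queue in the order of their sources.
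\end{itemize}

\subsection{Optimal Sampling Problem}

The MSE of a policy is
\[
\mse=\limsup_{T\to\infty}J_T,\qquad
J_T=\frac1{NT}\EE\int_0^T\sum_{k=1}^N(W^k_t-\hat W^k_t)^2dt .
\]
We impose no separate sampling rate constraint. Let $\mse_{\rm opt}$ be the infimum of the MSE over $\Pi$, let $\mse_{\rm unc}$ be its infimum over uncoordinated policies, and let $\mse_{\rm MEF}$ be its value under MEF.

\section{Optimal Sampling Policies}\label{sec:res}

\subsection{Coordinated Sampling}

\begin{theorem}\label{thm:main}
Define
\[
\mu_N=\frac{\EE[Y]}{6}N+\frac{\EE[Y^2]}{3\pi\EE[Y]}\ln N .
\]
The following hold for all large $N$, with $C$ depending only on the law of $Y$.
\begin{itemize}
\item[(a)] If $\EE[Y^4]<\infty$, then $\mse_{\rm opt}\ge\mu_N-C\ln\ln N$.
\item[(b)] If $\EE[\exp(Y^\alpha)]<\infty$ for some $\alpha>0$, then
$\mse_{\rm opt}\le\mse_{\rm MEF}\le\mu_N+C(\ln N)^{2/3}$.
\end{itemize}
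\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

The condition in (b) holds for bounded, geometric, gamma, and Weibull service times.

The theorem has the following informal explanation. To supply the server with exactly one sample per service, the sampling threshold must move. It falls when too few signals are near it and rises when there are too many. Each dyadic time scale between one service time and $N$ service times adds the same amount to its variance. In the coefficient
\[
\EE[Y^2]/\EE[Y]=\EE[Y]+\Var(Y)/\EE[Y],
\]
the first part comes from the randomness of the signals and the second from that of the server.

\begin{corollary}\label{cor}
Assume the condition of Theorem~\ref{thm:main}(b). Let $\xi$ be the largest error magnitude just before a sample, in the stationary regime of MEF. Then $\EE[\xi^2]=N\EE[Y]$, and as $N\to\infty$,
\[
\frac{\Var(\xi^2)}{(\EE[\xi^2])^2}\sim\frac{2\EE[Y^2]}{\pi(\EE[Y])^2}\,\frac{\ln N}{N}.
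\]
\end{corollary}
\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}

\subsection{Uncoordinated and Signal-ignorant Sampling}

\begin{theorem}\label{thm:unc}
Assume the condition of Theorem~\ref{thm:main}(b). There are $c,C>0$, depending only on the law of $Y$, such that for all large $N$,
\[
c\sqrt N\le\mse_{\rm unc}-N\EE[Y]/6\le C\sqrt N .
\]
The upper bound is achieved by a fixed threshold at each source.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:unc}.
\end{proof}

For comparison, zero-wait round-robin sampling ignores the signals, so its MSE equals its average age,
\[
\frac{N+1}{2}\EE[Y]+\frac{\EE[Y^2]}{2\EE[Y]}.
\]
Its leading term is three times larger, and its second term is bounded.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The proof has five steps. We first express the MSE through the spread of the error levels at which samples are taken. We then bound this spread from below by a martingale argument, which gives part (a). For part (b), we write MEF as a noisy obstacle problem, compare it with its linearization on successively smaller scales, and compute the cost from the last comparison.

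By Brownian scaling, assume $\EE[Y]=1$. Put
\[
m_2=\EE[Y^2],\qquad b=\sqrt N,\qquad \Lambda=\ln N .
\]
Constants $c,C$ depend only on the law of $Y$ and may change from line to line, and $N$ is large. We write $\varphi_t$ for the $\mathcal N(0,t)$ density, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $x_\pm=\max(\pm x,0)$. Lorden's inequality \cite{Lorden} states that
\begin{equation}\label{lorden}
\EE\,\#\{j\ge0:Y_1+\dots+Y_j\le t\}\le t+m_2 .
\end{equation}

\subsection{Simplification of the Cost}\label{sec:simp}

Fix a policy and a horizon $T$. Enlarge the filtration by revealing $Y_n$ immediately after sample $n$ is taken, with simultaneous samples processed in order. The signals remain Wiener processes, and $Y_n$ is independent of everything revealed before it.

Delete all samples whose service does not begin before $T$. This does not change $J_T$. Let $X_k(t)$ be $W^k_t$ minus the last remaining sample taken from source $k$ by time $t$, whether delivered or not. Let $\xi_n$ be the value of $|X_{k_n}|$ just before sample $n$. Define the measure
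\[
\nu=\frac1T\EE\Big[\sum_n\delta_{\xi_n}+\sum_k\delta_{|X_k(T)|}\Big],
\]
and let $\rho$ be its mass.

\begin{lemma}\label{lem:cost}
We have $\rho\le1+(N+m_2)/T$. The measure $T^{-1}\EE\int_0^T\sum_k\delta_{|X_k(t)|}dt$ has density
\begin{equation}\label{occ}
2\int(x'-x)_+\,\nu(dx'),\qquad x>0 .
\end{equation}
Moreover,
\begin{equation}\label{cost}
J_T=\frac N6+\frac{N(1-\rho)}6+\frac1{6N}\int(x^2-N)^2\nu(dx)
+\frac1{NT}\EE\sum_n\xi_n^2\,(D_n\wedge T-S_n).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

The last three terms of \eqref{cost} charge for unused capacity, for sampling away from level $b$, and for delay.

Suppose now that $\mse<N/6+\delta$, where $1\le\delta\le\sqrt N$. Put $\eta_n=\xi_n-b$. Call sample $n$ \emph{good} if $\xi_n\ge b/2$, and write $\sum'$ for sums over good samples. Let
\[
\mathcal N_t(x)=\#\{k:|X_k(t)|>x\}.
\]

Move the time origin to an independent uniform point of $[0,T-2N]$, and consider the window $(0,2N]$. At each fixed time in this window, the expectation of a nonnegative quantity is at most $T/(T-2N)$ times its average over the original horizon. For a bounded quantity, the expectation and the average differ by $o(1)$ as $T\to\infty$. Likewise, the intensity of the points $(S_n,\xi_n)$ is at most $T/(T-2N)$ times $dt\,\nu(dx)$.

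\begin{lemma}\label{lem:apriori}
For all large $T$ the following hold.
\begin{itemize}
\item[(a)] $\int(x-b)^2d\nu\le C\delta$, $|1-\rho|\le C\delta/N$, and $\EE\,\mathcal N_t(b)\le C\delta$ for $0\le t\le2N$.
\item[(b)] For a function $g$ on $(0,2N]$, let $\|g\|_{BV}$ be the sum of its supremum norm and its total variation. Then
\begin{align*}
\EE\Big|\sum\nolimits'g(S_n)Y_n-\int g\Big|&\le C\delta\|g\|_{BV},\\
\EE\Big|\sum\nolimits'g(S_n)-\int g\Big|&\le C\delta\|g\|_{BV}+C\Big(\int g^2\Big)^{1/2}.
\end{align*}
\item[(c)] $\EE(\mathcal N_t(b-y)-Cy^2)_+\le C(y+\delta)$ for $0\le t\le N$ and $y\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

\subsection{The Lower Bound}

If $\mse\ge N/6+m_2\Lambda$ there is nothing to prove, so take $\delta=m_2\Lambda$. We will show that a local average of the $\eta_n$ has an unpredictable part whose variance is about $m_2\Lambda/(2\pi)$.

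Put $R=\Lambda^5$ and $\theta=N/\Lambda^2$. Let $\psi$ be a smooth probability density supported in $[\theta-R^2,\theta]$, with $\psi\le CR^{-2}$ and $|\psi'|\le CR^{-4}$. Define
\begin{equation}\label{test}
u(t,\eta)=\int_0^\infty\psi(t+s)\varphi_s(\eta)\,ds+2\psi(t)R\big(1-e^{-\eta_+/R}\big),\qquad f(t)=u(t,0).
\end{equation}

\begin{lemma}\label{lem:test}
Let $0\le t\le\theta$ and $\tau=\theta-t+R^2$. The function $u$ is $C^1$, its derivative $u_\eta$ is Lipschitz in $\eta$, and
\begin{align}
|u(t,\eta)-f(t)-\psi(t)\eta1_{\{|\eta|\le R\}}|&\le C\tau^{-3/2}\eta^2,\label{u1}\\
|u_t+\tfrac12u_{\eta\eta}|&\le C\tau^{-3/2}1_{\{\eta>0\}}\quad(\eta\ne0),\label{u2}\\
|u_\eta|&\le C\tau^{-1}e^{-\eta_-^2/(4\tau)}.\label{u3}
\end{align}
Also $0\le f\le C\tau^{-1/2}$ and $|f'|\le C\tau^{-3/2}$. For $\tau\ge4R^2$, both $f(t)^2$ and $\int_0^\infty2y\,u_\eta(t,-y)^2dy$ equal $1/(2\pi\tau)+O(R^2/\tau^2)$.
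\end{lemma}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

For $\eta\le-b/2$, the function $u$ and its derivatives are $O(N^Ce^{-\Lambda^2/32})$. Multiply $u$ by a smooth cutoff that vanishes near $\eta=-b$ and equals one for $\eta\ge-b/2$. This changes the estimates below by less than any power of $1/N$. The same is true of omitting the samples that are not good.

Apply It\^o's formula to $\sum_ku(t,|X_k(t)|-b)$ on $[0,\theta]$. The sum vanishes at time $\theta$, and sample $n$ decreases it by $u(S_n,\eta_n)$. We obtain
\begin{equation}\label{lin}
A:=\sum\nolimits'\psi(S_n)\eta_n1_{\{|\eta_n|\le R\}}=A_0+M+\mathrm{Err}.
\end{equation}
Here $A_0=\sum_ku(0,|X_k(0)|-b)-\int_0^\theta f$ is bounded and known at time $0$, and
\[
M=\sum_k\int_0^\theta u_\eta(t,|X_k|-b)\operatorname{sgn}(X_k)\,dW^k_t+\sum\nolimits'f(S_n)(Y_n-1).
\]
The error consists of the remainders in \eqref{u1} and \eqref{u2} and of $\int f-\sum'f(S_n)Y_n$. Since $\int_0^\theta\tau^{-3/2}dt\le2/R$, Lemma~\ref{lem:apriori}(a),(b) gives
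\[
\EE|\mathrm{Err}|\le C\Lambda/R.
\]

The martingale $M$ has accumulated conditional variance
\[
\Gamma=\int_0^\theta\sum_ku_\eta(t,|X_k|-b)^2dt+(m_2-1)\sum\nolimits'f(S_n)^2 .
\]
By Lemma~\ref{lem:apriori}(b), the last sum is within $C/R$ of $\int f^2$ in $L^1$. The density \eqref{occ} at $x=b-y$, for $0<y<b$, is at least
\[
2\int(x'-x)\,\nu(dx')\ge2y-C\sqrt\Lambda.
\]
Lemma~\ref{lem:test} therefore yields
\begin{equation}\label{gamma}
\EE\Gamma\ge\frac{m_2}{2\pi}\ln\frac{\theta}{R^2}-C\ge\frac{m_2}{2\pi}\Lambda-C\ln\Lambda .
\end{equation}

We also need to know that this mean is not carried by rare events. By \eqref{u3},
\[
\sum_ku_\eta(t,|X_k|-b)^2\le C\tau^{-3}\int_0^\infty ye^{-y^2/(2\tau)}\mathcal N_t(b-y)\,dy .
\]
By Lemma~\ref{lem:apriori}(c), the right side is at most $C/\tau$ plus a nonnegative term of mean at most $C\tau^{-3/2}$. Hence $\EE(\Gamma-C_1\Lambda)_+\le C$ for some constant $C_1$.

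Let $M'$ be $M$ stopped when its accumulated variance reaches $C_1\Lambda$, and put $\gamma=\EE[M'^2]=\EE[MM']$. Then $\gamma\ge\EE\Gamma-C$. The Burkholder and Rosenthal inequalities \cite{HH}, together with $\EE[Y^4]<\infty$, give
\[
\|M\|_2+\|M'\|_4\le C\sqrt\Lambda.
\]
Clip $M'$ to $[-\Lambda^2,\Lambda^2]$. This changes it by at most $\|M'\|_4^2/\Lambda^2$ in $L^2$. Then subtract its conditional mean at time $0$, and call the result $Z$. We have
\[
|Z|\le2\Lambda^2,\qquad \EE[Z^2]\le\gamma,\qquad \EE[ZA_0]=0,\qquad \EE[ZM]\ge\gamma-C\Lambda^{-1/2}.
\]
Thus \eqref{lin} gives $\EE[ZA]\ge\gamma-1$.

On the other hand, $2Z\eta\le\eta^2+Z^2$, and $\EE|\sum'\psi(S_n)-1|\le C/R$ by Lemma~\ref{lem:apriori}(b). Therefore
\[
2\EE[ZA]\le\int_{|x-b|\le R}(x-b)^2d\nu+\gamma+C .
\]
Combining these bounds with \eqref{gamma},
\[
\int_{|x-b|\le R}(x-b)^2d\nu\ge\frac{m_2}{2\pi}\Lambda-C\ln\Lambda .
\]
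On the domain of integration, $(x^2-N)^2\ge(2b-R)^2(x-b)^2$. Substituting into \eqref{cost} and letting $T\to\infty$ proves Theorem~\ref{thm:main}(a).

\subsection{MEF as an Obstacle Problem}

From now on assume the condition of part (b), so that $\|Y\|_p\le Cp^{C}$.

Under MEF, samples are taken at times $t_n$ with $t_0=0$ and $t_n-t_{n-1}=Y_n$. Let $x_1,\dots,x_N$ be the magnitudes $|X_k|$ just after the sample at $t_{n-1}$. In one step they become $|x_k+\Delta_k|$, where the $\Delta_k$ are independent $\mathcal N(0,Y_n)$ variables given $Y_n$. The largest of them, $\xi$, is then replaced by zero.

\begin{lemma}\label{lem:stat}
The ordered magnitudes converge in law, with all moments, to an invariant law. In the stationary chain, $\EE[\xi^2]=N$ and
\begin{equation}\label{stat}
\mse_{\rm MEF}\le1+\frac{m_2}2+\frac1N\EE\sum_kx_k^2=\frac N6+1+\frac{\Var(\xi^2)}{6N}.
\end{equation}
Moreover,
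\begin{equation}\label{outer}
\|(\xi-b)_+\|_4^2\le C\big(1+\|\#\{k:x_k>b\}\|_4\big).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

We work with the stationary chain indexed by $n\in\mathbb Z$. For $x\in\mathbb R$, let $U_n(x)$ be the number of the $2N$ points $\pm x_k$ that exceed $x$ just after the sample at $t_n$. Let $U_n^-(x)$ be the same count just before that sample.

Write $P_t$ for convolution with $\varphi_t$. The noise
\[
\varepsilon_n=U_n^--P_{Y_n}U_{n-1}
\]
has mean zero given the past and all service times. Since MEF removes the largest magnitude,
\begin{equation}\label{rec}
U_n(x)=\max\big(P_{Y_n}U_{n-1}(x)+\varepsilon_n(x)-1,\,0\big),\qquad x>0 .
\end{equation}
The noiseless continuum analogue of \eqref{rec} has equilibrium $(b-x)_+^2$. We will establish the following statement for decreasing values of $a$:
\[
\mathcal A(a):\qquad \|U_0(b-y)\|_{p(a)}\le4y^2\ \text{ for all }y\ge a,\qquad\text{where } p(a)=(\ln a)^{200}.
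\]
Since $U_0\le2N$, the statement $\mathcal A(b)$ holds.

Fix $a\in[\Lambda^{0.6},b]$ for which $\mathcal A(a)$ holds. Put
\[
p=p(a),\qquad r=a^{0.95},\qquad\beta=b+r,\qquad L=\lceil a^{13}\rceil .
\]
We use the coordinates $y=b-x$ and $z=\beta-x$ alongside $x$. The symbol $\lesssim$ hides a factor $C(\ln a)^C$.

Let $Q_t$ be the heat semigroup killed on leaving $(0,\beta)$. We identify a function on $(0,\beta)$ with its odd $2\beta$-periodic extension, on which $Q_t=P_t$. With $e_n=\varepsilon_n+Y_n-1$ on $(0,\beta)$, define
\[
w_n=\sum_{i\le n}Q_{t_n-t_i}e_i,\qquad
\zeta=\sum_{i\le0}\partial_zQ_{a^2-t_i}e_i\Big|_{z=0}.
\]
Thus $w_n$ is the linear response to the noise, and $\zeta$ is a smoothed slope of $w_0$ at the boundary.

\begin{lemma}\label{lem:noise}
The variables $w_n(x)$ and $\zeta$ have mean zero, and $\sup_x|w_n(x)|$ has all moments. Moreover:
\begin{itemize}
\item[(a)] $\|w_n(x)\|_p\lesssim\sqrt\Lambda\,(|z|+a)$ for $x>0$, and $\|\zeta\|_p\lesssim\sqrt\Lambda$.
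\item[(b)] $\|w_n(x)-z\zeta\|_p\lesssim a$ for $x>0$, $0<z\le2a$, and $0\le n\le L$.
\item[(c)] $\EE[\zeta^2]\le2m_2\Lambda/\pi+C(\ln a)^C$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

Since $\sqrt\Lambda\le a^{5/6}$, part (a) implies
\begin{equation}\label{sub}
\|w_n(x)\|_p+\|w_n(b)\|_p+|y|\,\|\zeta\|_p\le|y|^{1.95}\qquad\text{for }x>0,\ |y|\ge r .
\end{equation}
We will combine this with the elementary inequality
\begin{equation}\label{tail}
\|(X-h)_+\|_q\le h\,(\|X\|_{q'}/h)^{q'/q}\qquad(h>0,\ 1\le q\le q').
\end{equation}

The nonlinear part of $U_n$ is
\[
H_n(x)=U_n(x)-y^2-w_n(x).
\]
On $(0,\beta)$ we have $w_n=P_{Y_n}w_{n-1}+e_n$, and $P_t$ maps $y^2$ to $y^2+t$. So \eqref{rec} becomes $H_n=\max(P_{Y_n}H_{n-1},-y^2-w_n)$.

Let $P^0_t$ be the heat semigroup on $(0,\infty)$ killed at zero, with kernel $\varphi_t(x-x')-\varphi_t(x+x')$. Because $H_n(x)+H_n(-x)=-2x^2\le0$ almost everywhere,
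\begin{equation}\label{obs}
H_n(x)\le\max\big(P^0_{Y_n}H_{n-1}(x),\,-y^2-w_n(x)\big),\qquad0<x<\beta .
\end{equation}
Far below $b$, the second entry of the maximum is rarely relevant. There we use the following maximum principle for the operator $\mathcal T=\EE[P^0_Y]$.

\begin{lemma}\label{lem:max}
Let $K$ exceed a sufficiently large constant. Let $\Psi$ be a bounded Borel function on $(0,\infty)$. Suppose that $\Psi(x)\le M$ for $x\ge b-K$, where $M\ge0$, and that
\[
\Psi(x)\le\mathcal T\Psi(x)+y^{-4}\qquad\text{for }0<x<b-K.
\]
Then $\Psi(x)\le1+Mx/(b-K)$ for $0<x<b-K$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:max}.
\end{proof}

\subsection{Comparison on Decreasing Scales}

We first bound $H_0$ crudely. Put $p'=p/200$ and $\Psi(x)=\EE[H_0(x)_+^{p'}]$.

For $y\le a$, we have $H_0(x)\le U_0(b-a)+(|w_0(x)|-y^2)_+$, so $\Psi(x)\le(5a^2)^{p'}$. For $y>a$, \eqref{sub} and \eqref{tail} give $\|(|w_n|-y^2)_+\|_{p'}\le y^{-8}$. Since $Y_n$ is independent of $H_{n-1}$, Jensen's inequality in \eqref{obs} then gives $\Psi\le\mathcal T\Psi+y^{-4}$. By Lemma~\ref{lem:max},
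\begin{equation}\label{crude}
\sup_{x>0}\|H_0(x)_+\|_{p'}\le6a^2 .
\end{equation}

To improve this, put $K=a^3$ and $B=a^{1.05}$. For $0\le n\le L$, define
\[
g_n(x)=2K\operatorname{erf}\Big(\frac{z+K}{\sqrt{2(t_n+K^2)}}\Big),\qquad
h_n(x)=\frac{\zeta^2}4+B-\frac{\zeta rx}\beta+g_n(x).
\]
The terms in $\zeta$ complete a square, $B$ absorbs the local noise, and $g_n$ lets the initial error \eqref{crude} decay.

The function $g_n$ is $2$-Lipschitz and bounded in absolute value by $2K$. On $(0,\beta]$ it is nonnegative, and $g_0\ge K$ there. Since $\Pr[t_L<L/2]\le e^{-cL}$,
\begin{equation}\label{gL}
\|g_L(x)\|_p\le1\qquad\text{for }|y|\le K .
\end{equation}

\begin{lemma}\label{lem:barrier}
With $q=p/10^4$, we have $\sup_{x>0}\|(H_L(x)-h_L(x))_+\|_q\le1$. Furthermore, $\mathcal A(r)$ holds.
\end{lemma}
\begin{proof}
Let $\bar U_n=y^2+w_n+h_n$ and $d_n=(H_n-h_n)_+=(U_n-\bar U_n)_+$.

We have $P_{Y_n}g_{n-1}=g_n$ and $g_{n-1}(x)+g_{n-1}(-x)\ge0$. The operator $P^0_t$ fixes the function $x$ and does not increase nonnegative constants. Hence $P^0_{Y_n}h_{n-1}\le h_n$, and \eqref{obs} gives
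\begin{equation}\label{in}
d_n(x)\le P^0_{Y_n}d_{n-1}(x)+\bar U_n(x)_-,\qquad0<x<\beta,\ n\ge1 .
\end{equation}
Beyond $\beta$ we use only the fact that $U_n$ is nonincreasing in $x$:
\begin{equation}\label{out}
d_n(x)\le d_n(b)+(\bar U_n(b)-\bar U_n(x))_+,\qquad x\ge\beta,\ n\ge0 .
\end{equation}

We claim that the last terms of \eqref{in} and \eqref{out}, and also $d_0(x)$ for $0<x<\beta$, have $L^q$ norm at most $a^{-14}$. Each case follows from \eqref{tail} and the indicated bound.

\emph{Case 1: $0<z\le2a$.} Here
\[
\bar U_n(x)=(y+\zeta/2)^2+B+g_n(x)+\big[w_n(x)-z\zeta+\zeta rz/\beta\big].
\]
The bracket has $L^p$ norm at most $a^{1.01}$, by Lemma~\ref{lem:noise} and $r/\beta\le b^{-0.05}$. It is compared with $B=a^{1.05}$.

\emph{Case 2: $z>2a$.} Here $y>a$ and $\bar U_n(x)\ge y^2-|w_n(x)|-y|\zeta|$. Apply \eqref{sub}.

\emph{Case 3: $x\ge\beta$.} Here $|y|\ge r$ and
\[
\bar U_n(x)-\bar U_n(b)\ge y^2-|w_n(x)|-|w_n(b)|-|y|\,|\zeta|-2|y| .
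\]
Apply \eqref{sub} again.

\emph{Case 4: the initial error.} For $0<x<\beta$, we have $d_0(x)\le(H_0(x)_++r|\zeta|-K)_+$. Apply \eqref{crude}, with $p'/q=50$.

This proves the claim. The variable $\zeta$ is known at step $0$, so $d_{n-1}$ is independent of $Y_n$. It follows from \eqref{in} and \eqref{out} that
\[
\sup_x\|d_n(x)\|_q\le\sup_x\|d_{n-1}(x)\|_q+2a^{-14}.
\]
Thus $\sup_x\|d_L(x)\|_q\le2(L+1)a^{-14}\le1$.

For $r\le y<b$, take $L^q$ norms in $U_L\le y^2+w_L+h_L+d_L$. By Lemma~\ref{lem:noise}(a), \eqref{sub}, \eqref{gL}, and $|g_L|\le2K$, every term after the first is $o(y^2)$, uniformly in $y$. For $y\ge b$ use $U_L\le2N$. Finally, $p(r)=0.95^{200}p\le q$, so stationarity gives $\mathcal A(r)$.
\end{proof}

\subsection{The Upper Bound}\label{sec:upper}

Starting from $\mathcal A(b)$, apply Lemma~\ref{lem:barrier} repeatedly. The constants do not grow, because every step has the same hypothesis. Let $a$ be the last scale that is at least $\Lambda^{0.6}$, and use the preceding objects at this scale. Then $a<\Lambda^{0.6/0.95}$, so $B\le\Lambda^{2/3}$. Put
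\[
M=\tfrac14\EE[\zeta^2]+3B,\qquad\Psi(x)=\EE\max(H_L(x),-K).
\]
We check the hypotheses of Lemma~\ref{lem:max} in three regions.

For $|y|\le K$,
\[
\max(H_L,-K)\le\frac{\zeta^2}4+B-\frac{\zeta rx}\beta+\Big(\frac{\zeta rx}\beta-K\Big)_++|g_L|+d_L .
\]
The third term has mean zero, and the fourth has mean at most $4r^2\EE[\zeta^2]/K\le B$. Hence $\Psi\le M$.

For $y<-K$, we have $H_L\le(U_L(b)-y^2/2)_++(|w_L|-y^2/2)_+$. By $\mathcal A(a)$, \eqref{sub}, and \eqref{tail}, again $\Psi\le M$.

For $y>K$, \eqref{obs} implies
\[
\max(H_n,-K)\le P^0_{Y_n}\max(H_{n-1},-K)+(|w_n|-y^2/2)_+ ,
\]
so $\Psi\le\mathcal T\Psi+y^{-4}$.

Lemma~\ref{lem:max} and $\EE w_L=0$ now give
\[
\EE U_0(x)\le(b-x)^2+1+\frac{Mx}{b-K},\qquad0<x\le b .
\]
By \eqref{outer} and $\mathcal A(a)$,
\[
\EE\sum_k(x_k^2-N)_+\le\EE[U_0(b)(\xi^2-N)_+]\le C(ba^3+a^4)=o(N).
\]
Therefore
\[
\frac1N\EE\sum_kx_k^2=\frac1N\int_0^b2x\,\EE U_0(x)\,dx+o(1)\le\frac N6+\frac23M+C .
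\]
By Lemma~\ref{lem:noise}(c), $\frac23M\le m_2\Lambda/(3\pi)+C\Lambda^{2/3}$. Together with \eqref{stat}, this proves Theorem~\ref{thm:main}(b).

We have bounded the right side of \eqref{stat} from above, and part (a) bounds it from below. This proves Corollary~\ref{cor}.

\section{Conclusion}

For sample-and-hold estimation of $N$ Wiener processes through one queue, with service times having a stretched exponential moment, we have found the optimal MSE to second order. The rate constraint alone predicts the first term. Contention adds a logarithmic term whose coefficient depends only on the first two moments of the service time. MEF attains both terms, whereas the best uncoordinated policy pays $\Theta(\sqrt N)$. We do not know whether the remainder in Theorem~\ref{thm:main} is bounded, or whether finitely many moments of $Y$ suffice for part (b).

\appendices

\section{Proofs of Lemmas~\ref{lem:cost} and~\ref{lem:apriori}}\label{app:cost}

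\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Sample $n$ survives deletion only if $Y_1+\dots+Y_{n-1}<T$. The bound on $\rho$ follows from \eqref{lorden}.

Let $\Phi$ be an even $C^2$ function with $\Phi(0)=0$ and derivatives of polynomial growth. Since $|X_k|\le2\sup_{t\le T}|W^k_t|$, It\^o's formula gives
\[
\int\Phi\,d\nu=\frac1{2T}\EE\int_0^T\sum_k\Phi''(X_k(t))\,dt .
\]
This implies \eqref{occ} and $\int x^2d\nu=N$.

Fix a source $k$ and a time $t<T$. Its undelivered samples are its most recent ones. If $\tilde\xi_n=\pm\xi_n$ are the signed increments they carry, then
\[
(W^k_t-\hat W^k_t)^2=X_k(t)^2+\sum_{n:\,k_n=k,\ S_n\le t<D_n}\big[\xi_n^2+2\tilde\xi_n(W^k_t-W^k_{S_n})\big].
\]
In the enlarged filtration, $D_n$ is known at time $S_n$, so the cross terms have mean zero. They are summable because the number of samples and $\sum\xi_n^2$ have finite means. Using $\Phi(x)=x^4$, we obtain
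\begin{equation}\label{cost0}
J_T=\frac1{6N}\int x^4d\nu+\frac1{NT}\EE\sum_n\xi_n^2(D_n\wedge T-S_n).
\end{equation}
Completing the square gives \eqref{cost}.

The derivation of \eqref{cost0} also applies when all samples taken before $T$ are kept, provided their expected number is finite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:apriori}]
(a) Use \eqref{cost}, the bound on $\rho$, and $(x^2-N)^2\ge N(x-b)^2$. By \eqref{occ}, the time average of $\EE\,\mathcal N_t(b)$ is $\int(x-b)_+^2d\nu$. In particular,
\begin{equation}\label{bad}
\nu\{x:|x-b|>b/2\}\le C\delta/N .
\end{equation}

(b) Consider a virtual queue fed only by the good samples, with their own service times. Let $V(t)$ be its workload and $I(t)$ its cumulative idle time. Its waiting times $\omega_n$ are no larger than the true ones, so \eqref{cost} gives $\EE\sum'\omega_n\le C\delta T$. Over the original horizon,
\[
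\EE\int_0^TV\,dt\le\EE\sum\nolimits'(\omega_nY_n+Y_n^2/2)\le C\delta T .
\]
Also $I(T)=T-\sum'Y_n+V(T)$. The last term is at most the largest service time of a remaining sample, whose mean is $O(\sqrt T)$. Part (a) and \eqref{bad} then give $\EE I(T)\le C\delta T/N$.

In the shifted window,
\[
\sum\nolimits'g(S_n)Y_n-\int g\,dt=\int g\,dV-\int g\,dI .
\]
Integrating the first term on the right by parts proves the first inequality. The second follows because $\sum'g(S_n)(Y_n-1)$ is a martingale sum with variance at most $C\int g^2$.

(c) The claim is trivial for $y>b$, so let $0<y\le b$. Suppose that $|X_k(t)|>b-y$. With conditional probability at least $c$, the signal moves outward by more than $y$ between times $t$ and $t+y^2$. In that event the source is either sampled in $(t,t+y^2]$ or counted by $\mathcal N_{t+y^2}(b)$.

Thus $c\,\mathcal N_t(b-y)$ is at most the conditional mean of the number of these samples plus $\mathcal N_{t+y^2}(b)$. By (a), (b), and \eqref{bad}, this sum is within $C(y+\delta)$ of $y^2$ in $L^1$. The case $y=0$ is part (a).
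\end{proof}

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

Let $v$ be the integral in \eqref{test}. Integration by parts gives $v_t+\frac12v_{\eta\eta}=0$ for $\eta\ne0$. The function $s\mapsto|\varphi_s'(\eta)|$ is the density of the Brownian passage time to $|\eta|$. Hence $v_\eta(t,0\pm)=\mp\psi(t)$.

We claim that
\[
v\le C\tau^{-1/2},\qquad|v_t|\le C\tau^{-3/2},\qquad|v_\eta|\le C\tau^{-1}e^{-\eta^2/(4\tau)} .
\]
If $\tau\le4R^2$, only $s\le\tau$ contributes. The claim then follows from the bounds on $\psi$ and $\psi'$, together with
\[
\int_0^\tau\varphi_s(\eta)\,ds\le\sqrt\tau,\qquad\int_0^\tau|\varphi'_s(\eta)|\,ds\le e^{-\eta^2/(2\tau)}.
\]
If $\tau\ge4R^2$, then $v$, $v_t$, and $v_\eta$ are averages of $\varphi_s$, $-\partial_s\varphi_s$, and $\varphi_s'$ over $s\in[\tau-2R^2,\tau-R^2]$. The claim follows again.

The second term of \eqref{test} vanishes unless $\tau\le2R^2$ and $\eta>0$. Its slope at $0+$ is $2\psi(t)$, so $u_\eta$ is continuous and $u_\eta(t,0)=\psi(t)$. Its time derivative and its second space derivative are $O(R^{-3})$. This gives \eqref{u2}, \eqref{u3}, and $|u_{\eta\eta}|\le C\tau^{-3/2}$. Taylor's formula and $|\eta|1_{\{|\eta|>R\}}\le\eta^2/R$ give \eqref{u1}.

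For $\tau\ge4R^2$, the averaging formulas give
\[
f=\varphi_\tau(0)+O(R^2\tau^{-3/2}),\qquad u_\eta=\varphi'_\tau+O\big(R^2\tau^{-2}e^{-\eta^2/(4\tau)}\big).
\]
Finally, $\varphi_\tau(0)^2=\int_0^\infty2y\,\varphi_\tau'(y)^2dy=1/(2\pi\tau)$. \qed

\section{Proof of Lemma~\ref{lem:stat}}\label{app:stat}

Given the service time, $|x+\Delta|$ is stochastically increasing in $x\ge0$. Replacing the largest entry by zero preserves the coordinatewise order of sorted vectors. The chain started at zero is therefore stochastically increasing.

A reset removes at least a fraction $1/N$ of $\sum x_k^{2j}$. The Gaussian step increases its conditional mean by at most $C_j\sum(1+x_k^{2j-2})$. By induction on $j$, all moments are bounded in time. The chain thus converges in law with all moments. Its transition map is continuous, so the limit is invariant.

In the stationary chain, every even $\Phi$ of polynomial growth with $\Phi(0)=0$ satisfies
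\begin{equation}\label{bal}
\EE\Phi(\xi)=\EE\sum_k[\Phi(x_k+\Delta_k)-\Phi(x_k)].
\end{equation}
This gives $\EE[\xi^2]=N$ and $\EE[\xi^4]=6\EE\sum x_k^2+3Nm_2$, and hence the equality in \eqref{stat}.

At the start of a service, the estimation errors are the magnitudes before the reset. The expected integrated squared error during that service therefore converges to
\[
\EE\sum_kx_k^2+N+Nm_2/2.
\]
These integrated errors are bounded in $L^2$. For $\epsilon>0$ and $n>(1+\epsilon)T$, the probability $\Pr[t_n<T]$ is exponentially small in $n$. Summing over services and letting $\epsilon\to0$ gives the inequality in \eqref{stat}.

For \eqref{outer}, take $\Phi(x)=(|x|-b)_+^4$ in \eqref{bal}. Since $\Phi''$ is convex, It\^o's formula and Jensen's inequality give
\[
\EE(\xi-b)_+^4\le6\EE\Big[Y_n\sum_k(|x_k+\Delta_k|-b)_+^2\Big]\le6\EE\big[Y_n(U_n(b)+1)(\xi-b)_+^2\big].
\]
H\"older's inequality completes the proof. \qed

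\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

We use Burkholder's inequality \cite{HH} in the form
\begin{equation}\label{burk}
\Big\|\sum_iZ_i\Big\|_p\le Cp\Big(\sum_i\|Z_i\|_p^2\Big)^{1/2}
\end{equation}
for martingale differences $Z_i$ and $p\ge2$. Write $\langle f,g\rangle=\int_0^\beta fg$.

\emph{Step 1: One noise term.} For $\ell\ge a$, put $\omega(x)=(1+(\beta-x)_+/\ell)^{-2}$. Integrating over level sets and using $\mathcal A(a)$,
\begin{equation}\label{weight}
\Big\|\sum_k\omega(x_k)^2\Big\|_p\le\int_0^\infty\frac{4}{\ell}\Big(1+\frac z\ell\Big)^{-5}4(z+a)^2dz\le C\ell^2 .
\end{equation}
Suppose that $|f|\le A\omega$ on $(0,\beta)$, and let $F(x)=\int_0^{x\wedge\beta}f$. Given the past and $Y_n$, the quantity $\langle f,\varepsilon_n\rangle$ is the centered sum of the independent variables
\[
F(|x_k+\Delta_k|)-F(x_k).
\]
These are bounded in absolute value by $A(1+|\Delta_k|)^3\omega(x_k)$. Thus \eqref{burk} and \eqref{weight} give $\|\langle f,\varepsilon_n\rangle\|_p\lesssim A\ell$. Also $|\langle f,1\rangle|\le A\ell$.

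For $0\le j\le3$, the kernel of $Q_t$ satisfies
\[
|\partial_x^jQ_t(x,x')|\le Ct^{-(j+1)/2}\big(1+|x-x'|/\sqrt t\big)^{-2}e^{-t/\beta^2}.
\]
This follows from the method of images when $t\le\beta^2$, and from the sine series otherwise. Taking $\ell=z+a+\sqrt t$, we get, for $0\le z\le\beta$,
\begin{equation}\label{one}
\|\partial_z^jQ_te_n(x)\|_p\lesssim t^{-(j+1)/2}(z+a+\sqrt t)\,e^{-t/\beta^2}.
\end{equation}

Next, $\varepsilon_n(x)$ is conditionally a centered sum of independent indicators. Their total conditional mean has $L^p$ norm at most $\|U_n^-(x)\|_p\le4(z+a)^2+1$. Bernstein's inequality gives $\|\varepsilon_n(x)\|_p\lesssim z+a$. Consequently, for all $t\ge0$,
\begin{equation}\label{one0}
\|Q_te_n(x)\|_p\lesssim(z+a)(1+t)^{-1/2}e^{-t/\beta^2}.
\end{equation}
For $t\le1$, this follows from the pointwise bound and Minkowski's inequality. For $1\le t\le(z+a)^2$, use \eqref{one} with $j=0$. For larger $t$, integrate the bound with $j=1$ from the boundary $z=0$.

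Both \eqref{one} and \eqref{one0} hold separately for the two parts $\varepsilon_n$ and $Y_n-1$ of $e_n$.

\emph{Step 2: Parts (a) and (b).} We have $\sup|Q_te_i|\le C(N+Y_i)e^{-t/\beta^2}$. So the series for $w_n$ converges uniformly, and its supremum has all moments.

In each sum below, the kernel applied to $e_i$ depends only on the service times after step $i$. It is therefore independent of $e_i$. The terms containing $\varepsilon_i$ are martingale differences in increasing $i$, given all service times. The terms containing $Y_i-1$ are martingale differences in decreasing $i$. All these terms have mean zero and are mutually orthogonal, and \eqref{burk} applies to each of the two parts.

A sum $\tau_j$ of $j$ service times satisfies $\Pr[\tau_j<j/2]\le e^{-cj}$. Hence, for nonincreasing $F\ge0$,
\[
\|F(\tau_j)\|_p\le F(j/2)+F(0)e^{-cj/p}.
\]
Since $\sum_j(1+j)^{-1}e^{-j/\beta^2}\le C\Lambda$, part (a) follows from \eqref{one} and \eqref{one0}. It extends to $x>\beta$ by odd periodicity.

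For (b), the terms with $i>-L^2$ in $w_n(x)$ and in $z\zeta$ contribute $\lesssim a\sqrt{\ln L}\lesssim a$. For $i\le-L^2$, put $t=-t_i$ and pair the two terms as
\[
Q_{t+t_n}e_i(x)-z\,\partial_zQ_{t+a^2}e_i\big|_{z=0}.
\]
The function $Q_te_i$ and its second derivative vanish at $z=0$, and $\partial_t\partial_zQ_t=\frac12\partial_z^3Q_t$. For fixed $t\ge a^2$ and fixed $t_n$, Taylor's formula and \eqref{one} with $j=3$ show that the norm of the pair is $\lesssim a(a^2+t_n)t^{-3/2}$. For every $t$, it is $\lesssim a$.

Averaging over the service times, the norm is
\[
\lesssim aL|i|^{-3/2}+ae^{-c|i|/p}.
\]
The squares of these bounds sum to $\lesssim a^2$, which proves (b).

\emph{Step 3: Part (c).} Let $k_t(x')=\partial_zQ_t(x,x')|_{z=0}$. By orthogonality,
\[
\EE[\zeta^2]=\sum_{j\ge0}\EE\,\mathcal V(a^2+\tau_j),\qquad
\mathcal V(t)=\EE\langle k_t,\varepsilon_0\rangle^2+(m_2-1)\langle k_t,1\rangle^2 .
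\]
Comparison with the kernel killed only at $\beta$ gives
\[
0\le k_t(x)\le\kappa(\beta-x),\qquad\kappa(z)=2z_+\varphi_t(z)/t.
\]
Direct integration shows that
\[
\Big(\int\kappa\Big)^2=\int2z\,\kappa(z)^2dz=\frac2{\pi t},\qquad\int\kappa^2\le Ct^{-3/2}.
\]

Let $t\ge a^2$ and $G(x)=\kappa(\beta-|x|)^2$. Taking $\ell=\sqrt t$ in the definition of $\omega$, we have
\begin{equation}\label{lip}
|G(x+\Delta)-G(x)|\le Ct^{-5/2}(1+|\Delta|)^5\omega(x)^2,\qquad x\ge0 .
\end{equation}
Bound the variance of each summand in Step 1 by its second moment. With $\EE[\Delta_k^2]=1$, \eqref{weight}, and \eqref{lip}, this gives
\[
\EE\langle k_t,\varepsilon_0\rangle^2\le\EE\sum_kG(x_k)+Ct^{-3/2}.
\]
Now apply \eqref{bal} to $\Phi(x)=2\int_0^{|x|}(|x|-x')G(x')\,dx'$, for which $\Phi''=2G$. Taylor's formula, \eqref{weight}, and \eqref{lip} give
\begin{align*}
\EE\sum_kG(x_k)&\le\EE\Phi(\xi)+Ct^{-3/2}\\
&\le\int2\big(z+\EE(\xi-b)_+\big)\kappa(z)^2dz+Ct^{-3/2}.
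\end{align*}
By \eqref{outer} and $\mathcal A(a)$, we have $\EE(\xi-b)_+\le Ca$. Using \eqref{one} for $t>\beta^2$, we conclude that
\[
\mathcal V(t)\le\frac{2m_2}{\pi t}1_{\{t\le\beta^2\}}+Cat^{-3/2}+C(\ln a)^C\beta^{-2}e^{-t/\beta^2}.
\]
Call the right side $F(t)$. It is nonincreasing, so \eqref{lorden} gives
\[
\EE[\zeta^2]\le\int_{a^2}^\infty F(t)\,dt+m_2F(a^2).
\]
This proves (c). \qed

\section{Proof of Lemma~\ref{lem:max}}\label{app:max}

Let $\Delta$ be $\mathcal N(0,Y)$ given $Y$. The function $\tilde\chi(y)=y/(1+y_+)$ is concave, with second derivative $-2(1+y)^{-3}$ for $y>0$. Hence, for $y\ge2$,
\[
\EE\tilde\chi(y+\Delta)\le\tilde\chi(y)-cy^{-3}.
\]
Put $\chi(x)=\tilde\chi(y)+y_-$, which takes values in $[0,1]$. Since $\EE(y+\Delta)_-\le Cy^{-5}$, we get $\mathcal T\chi\le\chi-y^{-4}$ for $y>K$. Also, $\mathcal T$ fixes the function $x$.

Therefore
\[
d=\big(\Psi-\chi-Mx/(b-K)\big)_+
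\]
is bounded, vanishes outside $(0,b-K)$, and satisfies $d\le\mathcal Td$ inside that interval. A random walk with steps $\Delta$ leaves a bounded interval almost surely. Iterating the inequality gives $d=0$. \qed

\section{Proof of Theorem~\ref{thm:unc}}\label{app:unc}

\emph{Lower bound.} Suppose that an uncoordinated policy has $\mse<N/6+\delta$, with $1\le\delta\le\sqrt N$. We use the random origin of Section~\ref{sec:simp}.

If a sample taken by time $N$ is deleted, then no sample remains in $(N,2N]$. By Lemma~\ref{lem:apriori}(b), this has probability at most $C\delta/N$.

Let $A_k$ be the number of good samples of source $k$ in $(0,N]$ before deletion. Given the origin, the $A_k$ are independent. If $W^k$ stays within $b/8$ of its initial value during this interval, then $A_k\le1$. This event has probability at least $c$.

Call source $k$ \emph{irregular} if $|X_k(0)|>2b$, or $|X_k(N)|>2b$, or it has a sample in $(0,N]$ with $|\eta_n|>b/2$. Call all sources irregular if a deletion occurs by time $N$. By Lemma~\ref{lem:apriori}(a) and \eqref{bad}, the expected number of irregular sources is at most $C\delta=o(N)$.

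If source $k$ is not irregular and $W^k$ changes by more than $10b$ over the interval, then $A_k\ge2$. Such a change has probability at least $c$. Hence, outside a set of origins of probability $o(1)$, at least $N/2$ of the $A_k$ have no atom larger than $1-c$.

The Kolmogorov--Rogozin inequality \cite{Rogozin} states that if $j$ summands in a sum of independent integer variables have no atom larger than $1-c$, then the sum has no atom larger than $C/\sqrt{cj}$. So, given such an origin, $\sum A_k$ has no atom larger than $C/\sqrt N$.

The work $\mathcal W$ brought by these good samples is a sum of $\sum A_k$ i.i.d.\ service times, which are independent of the counts. By \eqref{lorden}, the expected number of partial sums of service times within distance $x$ of $N$ is at most $2x+m_2$. Thus
\[
\Pr[|\mathcal W-N|\le x]\le C(x+1)/\sqrt N+o(1).
\]
By Lemma~\ref{lem:apriori}(b) and Markov's inequality, the left side is at least $1/2$ when $x=C\delta$. Therefore $\delta\ge c\sqrt N$.

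\emph{Upper bound.} Put $N'=N+\sqrt N$. Let each source sample when its signal has moved by $\sqrt{N'}$ since its previous sample. We delete no samples.

The sampling times are independent of the service times, so we may give each source its own i.i.d.\ sequence of service times. The work $\mathcal W_k(t)$ submitted by source $k$ is then nondecreasing in $t$ and independent across $k$. Its increments over intervals of length $N$ have moments bounded uniformly in $N$. By It\^o's formula,
\[
\mathcal W(t):=\sum_k\mathcal W_k(t)=\frac{N}{N'}t+\mathcal M(t)-\Xi(t),\qquad\Xi(t)=\sum_k\frac{X_k(t)^2}{N'},
\]
where $\mathcal M$ is a sum of $N$ independent martingales and each summand of $\Xi$ lies in $[0,1]$.

We claim that the oscillation of $\mathcal W-\EE\mathcal W$ over an interval of length $jN$ has $L^6$ norm at most $C\sqrt{jN}$.

For $j=1$, let $\ell_k$ be the increment of $\mathcal W_k$ over the interval, and symmetrize with random signs. Conditionally on the paths, the symmetrized process is sub-Gaussian. Its squared metric between times $s<t$ is at most
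\[
\sum_k\ell_k\big(\mathcal W_k(t)-\mathcal W_k(s)\big).
\]
Its covering numbers at radius $\epsilon$ are therefore at most $1+\sum\ell_k^2/\epsilon^2$. The chaining inequality \cite[Section 3]{Pollard} bounds its norm by $C\|(\sum\ell_k^2)^{1/2}\|_6\le C\sqrt N$.

For general $j$, divide the interval into $j$ blocks. At the block endpoints, use Doob's inequality and \eqref{burk} for $\mathcal M$, and use $\|\Xi-\EE\Xi\|_6\le C\sqrt N$. Within the blocks, use the case $j=1$. This proves the claim.

By the renewal theorem, $\EE\Xi(t)$ converges as $t\to\infty$. Hence, for all large $t$ and all $s\le t$,
\[
\EE[\mathcal W(t)-\mathcal W(s)]-(t-s)\le1-\frac{t-s}{3\sqrt N}.
\]
Let $O_i$ be the oscillation of $\mathcal W-\EE\mathcal W$ on $[(t-2^iN)_+,t]$. The workload satisfies
\begin{align*}
V(t)&=\sup_{s\le t}\big[\mathcal W(t)-\mathcal W(s-)-(t-s)\big]\\
&\le1+O_0+\sup_{i\ge1}\big(O_i-2^i\sqrt N/6\big)_+ .
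\end{align*}
By \eqref{tail}, the $i$th term has second moment at most $CN2^{-i}$. Thus $\EE[V(t)^2]\le CN$ for all large $t$.

The waiting times $\omega_n$ satisfy
\[
\sum_{S_n\le T}(\omega_nY_n+Y_n^2/2)=\int_0^TV\,dt+V(T)^2/2,
\]
so $\EE\sum_{S_n\le T}(D_n-S_n)\le C\sqrt N\,T$ for large $T$. Finally, $\xi_n^2=N'$ and $\int x^4d\nu\le NN'$. Equation \eqref{cost0} gives
\[
\mse\le N'/6+C\sqrt N\le N/6+C\sqrt N. \tag*{\qed}
\]

\end{document}
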